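\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{On Exact Sampling with Action Cancellation:\\ A Half-Moment Law for Cost-Aware Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canceling slow sensing actions saves cost. When the cost is statistically tied to the sample, however, the surviving samples are biased, and a sequential test fed with them can be wrong almost always. We show that slow actions can be canceled with no bias at all, and we determine how much this saves. An action returns a sample $X$ from a finite alphabet at a random cost $C$, and their joint law is unknown. We construct one sampler, with no tuning parameters, whose outputs are exactly independent copies of $X$ under every joint law. Its first $n$ outputs have expected cost $O(n(\E\sqrt C)^2+\sqrt n\,\E C)$, with a constant depending only on the smallest symbol probability, whereas completing every action costs $n\,\E C$. The result holds for every $n$ and extends to costs of infinite mean. For a tail index $\alpha<1/2$, the total cost falls from order $n^{1/\alpha}$ to order $n^{1/(2\alpha)}$. We prove a converse against all exact samplers, including those that see every cost in advance. It matches up to a constant whenever the conditional symbol probabilities given the cost are bounded below, and up to a factor $\ln(4n)$ otherwise. Any sequential test can run on top of the sampler with its error probabilities unchanged.
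\end{abstract}

\section{Introduction}
Sequential hypothesis testing studies a Decision-Maker (DM) that collects samples until it can name the true hypothesis with a prescribed reliability. Wald's test \cite{wald} and its active extensions \cite{chernoff,nj} economize on the number of samples. Later work charges different prices to different actions \cite{nv,ham}.

Vershinin, Cohen, and Gurewitz \cite{vcg} let the prices be random and allow the DM to cancel an action while its cost accrues. They show that a deadline $T$ changes the price of one sample from $\E C$ to
\[
\kappa(T)=\frac{\E\min\{C,T\}}{\Pp(C\le T)} .
\]
This splits the design into two layers. A lower layer uses cancellation to supply cheap samples, and a classic test consumes them.

The split relies on the cost being unrelated to the sample. In applications the two are often related: a failing node answers slowly, and the length of a generated response is correlated with its verdict. A deadline then selects samples by their value, and this can reverse a test. Let $\theta\in\{0,1\}$, and let $(X,C)$ equal $(1-\theta,1)$, $(\theta,1)$, and $(\theta,100)$ with probabilities $1/3$, $1/6$, and $1/2$. The cost law does not depend on $\theta$, and $\kappa(1)=2$ is far below $\E C=50.5$. Yet the samples that meet the deadline $T=1$ have exactly the law of the other hypothesis. A test designed for error $\delta$ now errs with probability at least $1-\delta$.

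Neighboring fields meet the same obstacle. Restart theory \cite{lsz,scaman} accelerates algorithms for which any completed run is acceptable, and it does not preserve the output law. In perfect simulation \cite{pw}, aborting long runs causes the well-known user-impatience bias. Fill \cite{fill} avoids it by designing a particular sampler whose running time is independent of its output, an option that a black box does not offer. Cost-weighted stratification \cite{cochran}, multilevel Monte Carlo \cite{giles}, and randomized truncation \cite{rg} do exploit cheap incomplete runs, but they return estimates of a mean. They do not return samples to which a test's guarantees apply.

Exact simulation from an unknown source is the subject of Bernoulli factories \cite{ko,np} and, recently, of Li and Liu \cite{ll}, who bound the number of observations needed to reproduce one experiment from another. These works consume complete observations. Approximate samplers can be made perfect when the target probabilities are computable \cite{glmp}, and a sample from an unknown law can be enlarged approximately \cite{agsv}. To our knowledge, no earlier method obtains $n$ exact samples from a cancellable black box more cheaply than by completing $n$ runs. For $n=1$ this is in fact impossible (Proposition~\ref{prop:none}).

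In this paper we show that it is possible for larger $n$, and we find the optimal cost. The main results are the following.
\begin{itemize}
\item \textbf{Cancellation without bias.} One explicit sampler is exact under every joint law and supplies $n$ samples at expected cost $O(n(\E\sqrt C)^2+\sqrt n\,\E C)$ (Theorem~\ref{thm:upper}). This restores the two-layer design, with the half-moment $(\E\sqrt C)^2$ as the price of a sample (Corollary~\ref{cor:test}).
\item \textbf{A converse for every $n$ and every cost law.} The bound cannot be improved in order, even by a DM that is tuned to the true law, sees all costs in advance, and pays nothing for canceled runs (Theorem~\ref{thm:lower}).
\item \textbf{Polynomial savings for heavy tails.} The total cost is linear in $n$ for every tail index above $1/2$. Below $1/2$, it is the square root of the cost without cancellation (Corollary~\ref{cor:tail}).
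\end{itemize}

Several ingredients are borrowed. Sampling effort proportional to the inverse square root of the cost is classical \cite{cochran,giles,rg}, as are inverse-probability weights \cite{ht}. Huber \cite{huber} represents an unknown probability by a Gamma variable. Conditioning to isolate a sum of unknown rates goes back to Lentner and Buehler \cite{lb}, and a Poisson likelihood ratio like ours drives the minibatch sampler of \cite{zd}. The new step is a rejection rule that turns about $n$ cancellable runs and $\sqrt n$ completed runs into an exact Gamma variable worth order $n$ samples.

\section{System Model}
\subsection{Notation}
We write $y\wedge z=\min\{y,z\}$, $\TV$ for total variation distance, and $P^n$ for the $n$-fold product of $P$. Divergences are in nats. The law $\mathrm{Gamma}(r+1,\lambda)$ has density proportional to $y^re^{-\lambda y}$ on $y>0$.

\subsection{Model}
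We first consider a single action. Each application of it, called a \emph{run}, draws an independent pair $(X,C)$ from an unknown law $\nu$ on $\X\times(0,\infty)$. The alphabet $\X$ is known and $2\le|\X|<\infty$. Let $P$ be the law of $X$, and put
\[
p=\min_xP(x),\qquad S(u)=\Pp(C>u).
\]
We assume nothing about the moments of $C$ or its dependence on $X$.

Cancellation follows the ex-ante model of \cite{vcg}. The DM launches a run with a deadline $T\in(0,\infty]$ and pays $C\wedge T$. It observes $(X,C)$ if $C\le T$. Otherwise the run is lost.

A \emph{sampler} launches runs adaptively, may use private randomness, and emits symbols of $\X$. It is \emph{exact} if, under every $\nu$,
\begin{enumerate}
\item[(A1)] each output is almost surely emitted after finitely many runs, and
\item[(A2)] the outputs are independent with law $P$.
\end{enumerate}
Let $G_n$ be the total cost paid up to the $n$th output. We measure performance by $\E[G_n\wedge t]$ for all $t\in(0,\infty]$ at once. The value $t=\infty$ gives the expected cost, and finite values remain informative when $\E C=\infty$.

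For the converse we allow more. A \emph{clairvoyant} sampler is shown the costs of an infinite sequence of runs for free. It buys their samples in any order and pays only for those it buys. Exactness is defined as before, with purchases in place of runs. A clairvoyant sampler can imitate any ordinary sampler at no greater cost, even one that suspends and resumes runs.

\section{The Cost of Exact Samples}
Define
\begin{gather*}
\mu(t)=\E[C\wedge t],\qquad h(t)=\big(\E\sqrt{C\wedge t}\,\big)^2,\\
B_n(t)=n\,h(t)+\sqrt n\,\mu(t).
\end{gather*}
We also use $\psi(t)=\E\sqrt{1\wedge(C/t)}=\sqrt{h(t)/t}$. This function is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity.

A sequential test consumes a random number of samples. We therefore state the upper bound for a \emph{stopping rule} $N$, meaning a stopping time of the output sequence that may also use randomness independent of the sampler.

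\begin{theorem}\label{thm:upper}
There are an absolute constant $K$ and an exact sampler, depending only on $\X$, with the following property. For every $\nu$ with $p>0$, every $n\ge1$, every stopping rule with $\E N\le n$, and every $t\in(0,\infty]$,
\begin{equation}\label{eq:upper}
\E[G_N\wedge t]\le K\sum_{x\in\X}B_{n_x}(t)\le\frac{2K|\X|}{p^2}\,B_n(t),
\end{equation}
where $n_x=n/P(x)+1/P(x)^2$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:sampler}.
\end{IEEEproof}

Let $q\ge0$ be the largest number such that $\Pp(X=x\mid C)\ge q$ almost surely for all $x$. If $X$ and $C$ are independent, then $q=p$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every exact clairvoyant sampler satisfies, for every $\nu$, every integer $n\ge1$, and every $t\in(0,\infty]$,
\[
\E[G_n\wedge t]\ge c\,\max\Big\{q,\frac1{\ln(4n)}\Big\}\,\big(B_n(t)\wedge t\big).
\]
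\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:limits}.
\end{IEEEproof}

Thus, when $q>0$, the least expected cost of $n$ exact samples is
\[
\Theta\Big(n\big(\E\sqrt C\big)^2+\sqrt n\,\E C\Big),
\]
with constants that depend on neither $n$ nor the cost law. This is the order of $\E(\sqrt{C_1}+\dots+\sqrt{C_k})^2$ for $k=\lceil\sqrt n\rceil$ independent costs. The sampler uses that very statistic to set its deadlines.

\textit{Remark:} A continuous nondecreasing concave $\phi$ with $\phi(0)=0$ is a nonnegative mixture of the functions $y\mapsto y\wedge t$. The same sampler therefore minimizes $\E\phi(G_n)$ for all such $\phi$, up to the factors above.

We now return to testing. Let each action $a$ have a finite sample alphabet. The joint law of its sample and its cost $C_a$ is arbitrary and may depend on the hypothesis $\theta$.

\begin{corollary}[Design Principle]\label{cor:test}
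Take any active sequential test, and let $N_a$ be the number of samples it requests from action $a$. Serve each action by an independent copy of the sampler in Theorem~\ref{thm:upper}. Then the joint law of the test's actions, samples, stopping time, and decision is the same as without cancellation. If all symbol probabilities under $\theta$ are at least $p>0$, the expected total cost under $\theta$ is at most
\[
\frac{2K}{p^3}\sum_a\Big(m_a\big(\E_\theta\sqrt{C_a}\big)^2+\sqrt{m_a}\,\E_\theta C_a\Big),
\]
where $m_a=\max\{1,\E_\theta N_a\}$.
\end{corollary}
\begin{IEEEproof}
The output streams are independent and satisfy (A2), which gives the first claim. Each $N_a$ is a stopping rule for stream $a$, with the other streams acting as outside randomness. Apply \eqref{eq:upper} with $t=\infty$ and $|\X|\le1/p$.
\end{IEEEproof}

For the tests in \cite{vcg}, $m_a=O(\ln(1/\delta))$. When the mean costs are finite, they enter only at order $\sqrt{\ln(1/\delta)}$, and the leading term charges each action its half-moment.

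\section{The Cancel-and-Pool Sampler}\label{sec:sampler}
Suppose that each symbol $x$ arrives according to its own independent Poisson process of rate $P(x)$. Read in order of arrival, the symbols are independent with law $P$. It therefore suffices to simulate one such process. Its first $r+1$ points can be generated from the position of the last, which is $\mathrm{Gamma}(r+1,P(x))$.

Up to normalization, the only unknown factor in this density is $e^{-yP(x)}$. The same factor appears in the likelihood of a Poisson batch of runs when the batch is enlarged. We will add a random amount of completed runs to a cheap batch and forget which runs were added. Given the pooled runs, the law of the added amount is then known except for that factor, and rejection reshapes it into a Gamma law.

\subsection{A Single Trial}
A trial takes a symbol $x$ and an integer scale $k\ge1$.

\emph{Step 1 (pilot).} Complete $k$ runs, with costs $C_1,\dots,C_k$. Set $\tau=(\sum_i\sqrt{C_i})^2$ and
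\[
w(u)=\max\Big\{\frac1{k^2},\ \frac1k\sqrt{1\wedge\frac u\tau}\Big\}.
\]

\emph{Step 2 (cancel).} Launch a $\mathrm{Poisson}(k^2)$ number of runs. For each, draw $U$ uniformly from $(0,1)$. Use the deadline $T=\tau/(kU)^2$ if $U>1/k$, and $T=\infty$ otherwise. Then
\begin{equation}\label{eq:deadline}
k^2\,\Pp(T\ge u)=1/w(u).
\end{equation}
Put the runs that finish into a pool.

\emph{Step 3 (pool).} Draw $D\in\mathbb R$ with density $k^{-1}(1+|s|/k)^{-3}$, and complete a $\mathrm{Poisson}(|D|)$ number of further runs. If $D\ge0$, add those with $X=x$ to the pool. If $D<0$, add those with $X\ne x$.

\emph{Step 4 (check).} Regard the pool $\Pi=\{(X_i,C_i)\}$ as an unordered multiset. Let $w_i=w(C_i)$ and
\[
\hat P=\sum_{i:X_i=x}w_i,\qquad r=\Big\lfloor\frac{k^2\hat P^2}{72}\Big\rfloor .
\]
Reject unless
\begin{equation}\label{eq:check}
r\ge9,\qquad \sum_iw_i\ge1-\frac6k,\qquad \sum_iw_i^2\le\frac{36}{k^2}.
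\end{equation}

\emph{Step 5 (accept).} Put $\ell=r/\hat P$ and
\begin{align*}
g(s)&=(1+s/\ell)^r\,\ind{s>-\ell},\\
L(s)&=\begin{cases}\prod_{i:X_i=x}(1+sw_i),&s\ge0,\\[2pt]
e^{s}\prod_{i:X_i\ne x}(1+|s|w_i),&s<0,\end{cases}\\
\rho(s)&=(1+|s|/k)^3\,g(s)/L(s).
\end{align*}
With probability $\rho(D)/4$, accept and return $r$ and $Y=\ell+D$. Otherwise reject.

The first lemma shows that the last step is well defined.

\begin{lemma}\label{lem:bounded}
Every pool that satisfies \eqref{eq:check} has $\rho(s)\le4$ for all real $s$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bounded}.
\end{IEEEproof}

The second lemma is the source of exactness. It holds for every $\nu$, however misleading the pilot is.

\begin{lemma}\label{lem:exact}
If $P(x)=0$, the trial rejects almost surely. Otherwise, given the pilot, the pool, and acceptance, $Y\sim\mathrm{Gamma}(r+1,P(x))$.
\end{lemma}
\begin{IEEEproof}
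If $P(x)=0$, then $r=0$ and the check fails. Otherwise, condition on the pilot. By \eqref{eq:deadline}, the runs that finish in Step 2 form a Poisson point process with intensity $\nu/w$. Call its law $Q$.

Given $D=s$, Step 3 adds an independent Poisson process whose intensity is $|s|\nu$ restricted to a set $A_s$. Here $A_s=\{X=x\}$ for $s\ge0$ and $A_s=\{X\ne x\}$ for $s<0$.

Multiplying a finite Poisson intensity $\lambda$ by $1+f$ multiplies the density of a configuration by $e^{-\int f d\lambda}\prod_i(1+f_i)$, where $f_i$ is the value of $f$ at the $i$th point. Hence, given $D=s$, the density of $\Pi$ with respect to $Q$ is
\[
e^{-|s|\nu(A_s)}\prod_{i\in A_s}(1+|s|w_i)=e^{-sP(x)}L(s).
\]
For $s<0$, this equality uses $\nu(A_s)=1-P(x)$.

Now multiply by the density of $D$ and by the acceptance probability. On pools that pass \eqref{eq:check},
\begin{multline}\label{eq:key}
\Pp(\Pi\in d\pi,\ D\in ds,\ \text{accept})\\
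=Q(d\pi)\,\frac{g(s)\,e^{-sP(x)}}{4k}\,ds .
\end{multline}
Both $r$ and $\ell$ are functions of the pool. In the variable $y=\ell+s$, the right side is proportional to $y^re^{-yP(x)}$ on $y>0$.
\end{IEEEproof}

The next two lemmas bound the yield and the cost of a trial.

\begin{lemma}\label{lem:yield}
If $kP(x)\ge32$, then with probability at least $1/600$ the trial accepts and returns $Y\ge k^2P(x)/288$.
\end{lemma}
\begin{IEEEproof}
The pilot makes $\E w(C)$ of order $k^{-2}$, so the check passes with constant probability under $Q$. We then integrate \eqref{eq:key}. See Appendix~\ref{app:yield}.
\end{IEEEproof}

\begin{lemma}\label{lem:cost}
The cost $V$ of a trial satisfies $\E[V\wedge t]\le4B_{k^2}(t)$ for every $t\in(0,\infty]$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cost}.
\end{IEEEproof}

\subsection{From Trials to a Stream of Samples}
For each symbol $x$, the sampler keeps a finite interval of points, called its \emph{track}. Tracks start empty and are extended in rounds $j=0,1,2,\dots$. Round $j$ for $x$ uses $k=2^j$ and has two parts.
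\begin{enumerate}
\item Complete a $\mathrm{Poisson}(k)$ number of runs. Append a window of length $k$ that contains one independent uniform point for each run with $X=x$.
\item Perform $1300$ independent trials with parameters $(x,k)$. For each returned pair $(r,Y)$, append a window of length $Y$ that contains $r$ independent uniform points and one point at its right end.
\end{enumerate}
The sampler overlays the tracks and emits the symbols of their points from left to right, as far as the end of the shortest track. When a sample is requested and none remains, it performs the next round for the shortest track, breaking ties in a fixed order.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The content of a round does not depend on other rounds. We may therefore regard all rounds as independent objects generated in advance and paid for when started.

\emph{Exactness.} Condition on which trials accept and on their values of $r$. The windows of track $x$ are then independent. By Lemma~\ref{lem:exact}, each is a Poisson process of rate $P(x)$, observed either for a fixed length or up to its $(r+1)$th point. By the strong Markov property, cutting one Poisson process at such successive stopping times gives windows with the same joint law.

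The infinite tracks are thus independent Poisson processes of rates $P(x)$. Their overlay has rate one, and its symbols are independent with law $P$ and independent of the positions. This proves (A2). Every round adds length at least one, which proves (A1).

\emph{Cost.} Let $\Theta$ be the position of the $N$th point of the overlay. Since $N$ is independent of the positions, $\E\Theta=\E N\le n$. Fix $x$, put $Z=288\,\Theta/P(x)$, and let $\Lambda_j$ be the probability that round $j$ for $x$ is started before the $N$th output. Whether a round is started is independent of its content.

Let $j_0$ be the least $j$ with $2^jP(x)\ge32$, so that $2^{j_0}\le64/P(x)$. For $j\ge j_0$, Lemma~\ref{lem:yield} shows that round $j$ adds length at least $4^jP(x)/288$, except with probability at most $(599/600)^{1300}<1/8$. Round $j+1$ is started only if the track is still shorter than $\Theta$. Hence
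\[
\Lambda_{j+1}\le\Lambda_j/8+\Pp(Z>4^j),\qquad j\ge j_0 .
\]
For $\beta\in\{2,4\}$, every partial sum $\sigma$ of $\sum_j\beta^j\Lambda_j$ therefore satisfies
\[
\sigma\le2\beta^{j_0}+\sigma/2+2\beta\,\E Z^{\log_4\beta}.
\]
With $\E Z\le288n/P(x)$ and Jensen's inequality, this gives
\begin{equation}\label{eq:sums}
\sum_j4^j\Lambda_j\le2^{14}n_x,\qquad\sum_j2^j\Lambda_j\le2^{14}\sqrt{n_x}.
\end{equation}

The map $y\mapsto y\wedge t$ is subadditive. By Lemma~\ref{lem:cost}, the truncated cost of round $j$ has mean at most $5201\,(4^jh(t)+2^j\mu(t))$. Summing over $j$ and $x$ proves the first inequality in \eqref{eq:upper}, with $K=5201\cdot2^{14}$. The second follows from $n_x\le2n/p^2$.
\end{IEEEproof}

\textit{Remark:} A trial launches $k^2+2k$ runs on average. By \eqref{eq:sums}, the sampler launches $O(\sum_xn_x)$ runs in expectation, so a fixed overhead per launch adds only a term linear in $n$.

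\section{Limits of Action Cancellation}\label{sec:limits}
Fix an exact clairvoyant sampler and an integer $n$. Let $R(u)$ be the number of samples of cost above $u$ that it buys before its $n$th output. Then $G_n=\int_0^\infty R(u)\,du$. Write $F(t)=\E[G_n\wedge t]$.

Each argument below compares $\nu$ with a law $\nu'$ obtained by relabeling some samples at random and keeping all costs. Let $P'$ be the sample law under $\nu'$. We couple the two executions through the same runs and the same private randomness, so they agree until a relabeled sample is bought. We use the following case of the tensorization bound in \cite{kon}: for an absolute constant $c_0\in(0,1]$ and all $P,P',n$,
\begin{equation}\label{eq:tensor}
\TV(P^n,P'^n)\ge c_0\big(1\wedge\sqrt n\,\TV(P,P')\big).
\end{equation}
Put $c_1=c_0/4$.

\subsection{The Converse}
The first lemma says that some expensive samples must be bought, whatever the dependence.

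\begin{lemma}\label{lem:slow}
For every $u>0$,
\begin{equation}\label{eq:one}
\Pp(R(u)\ge1)\ge c_1\big(1\wedge\sqrt n\,S(u)\big).
\end{equation}
If $nS(u)^2\ge1$, then also
\begin{equation}\label{eq:many}
\Pp\big(R(u)\ge nS(u)^2/128\big)\ge c_1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:slow}.
\end{IEEEproof}

Since $R(u)\ge1$ implies $G_n>u$, integrating \eqref{eq:one} gives
\begin{equation}\label{eq:tailint}
F(t)\ge c_1\int_0^t\big(1\wedge\sqrt n\,S(u)\big)\,du .
\end{equation}
The second lemma supplies the half-moment. Let $\gamma=\max\{q,1/\ln(4n)\}\le1$ and $c_2=\min\{c_1^2,c_1/256\}$.

\begin{lemma}\label{lem:half}
If $0<t<\infty$ and $nh(t)\ge t$, then $F(t)\ge c_2\gamma t$.
\end{lemma}
\begin{IEEEproof}
For the factor $q$, we relabel with probability proportional to $\sqrt{C\wedge t}$, which bounds the information that any sample reveals per unit cost. For the logarithmic factor, we integrate \eqref{eq:many}. See Appendix~\ref{app:half}.
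\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $t_n=\sup\{t>0:\sqrt n\,\psi(t)\ge1\}$, with $t_n=0$ if the set is empty. Then $t_n<\infty$ and $nh(t_n)=t_n$. For $t\le t_n$, the claim follows from Lemma~\ref{lem:half}.

Let $t>t_n$ and $J=\int_{t_n}^t\sqrt n\,S(u)\,du$. The integrand is at most one, because $S\le\psi$. Thus $F(t)\ge c_1J$ by \eqref{eq:tailint}. Also $F(t)\ge F(t_n)\ge c_2\gamma t_n$. It remains to show that $B_n(t)\le2(t_n+J)$, and we may assume $J<\infty$.

First, $\mu(t_n)\le\sqrt{t_nh(t_n)}=t_n/\sqrt n$, so $\sqrt n\,\mu(t)\le t_n+J$. Second, since $1/\sqrt u$ decreases and $\sqrt nS(u)\le1$ beyond $t_n$,
\begin{align*}
\sqrt{nh(t)}&=\sqrt{t_n}+\int_{t_n}^t\frac{\sqrt n\,S(u)}{2\sqrt u}\,du\\
&\le\sqrt{t_n}+\int_{t_n}^{t_n+J}\frac{du}{2\sqrt u}=\sqrt{t_n+J}.
\end{align*}
The theorem follows with $c=c_2/4$.
\end{IEEEproof}

\subsection{When Nothing Can Be Saved}
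The savings in Theorem~\ref{thm:upper} require several samples and $p>0$. Both conditions are necessary.

\begin{proposition}\label{prop:none}
Every exact clairvoyant sampler has the following properties.
\begin{enumerate}
\item[i)] $\Pp(G_1>u)\ge\Pp(C>u)$ for every $\nu$ and every $u>0$.
\item[ii)] If $p=0$, then $\E G_n\ge n\,\E C$ for every $n$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:none}.
\end{IEEEproof}

The proof of ii) needs only a value of probability zero, and every law on the real line has one. Real-valued samples with an unrestricted law must therefore be quantized before exact cancellation can lower their expected cost.

\section{Examples}
Table~\ref{tab:prices} evaluates the half-moment for the four cost families considered in \cite{vcg}. For Erlang costs it is at least $\pi/4$ times the mean, so there is no gain in order. In the other three families the ratio is unbounded. As the Pareto or Log-Logistic shape parameter decreases to one, the mean diverges, while the half-moment stays below $4$ or $\pi^2/4$, respectively. For the Hyperexponential law with $M=\epsilon^{-2}$, the mean exceeds $1/\epsilon$ and the half-moment is below $\pi$.

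\begin{table}[t]
\centering
\caption{Price of a Sample at Unit Scale}\label{tab:prices}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|}
\hline
Cost law & $\E C$ & $(\E\sqrt C)^2$\\ \hline
Erlang, shape $m$ & $m$ & $\big(\Gamma(m+\frac12)/\Gamma(m)\big)^2$\\ \hline
Pareto, $\alpha>1$ & $\frac{\alpha}{\alpha-1}$ & $\big(\frac{2\alpha}{2\alpha-1}\big)^2$\\ \hline
Log-Logistic, $\beta>1$ & $\frac{\pi/\beta}{\sin(\pi/\beta)}$ & $\big(\frac{\pi/(2\beta)}{\sin(\pi/(2\beta))}\big)^2$\\ \hline
Hyperexp., means $1,M$ & $1-\epsilon+\epsilon M$ & $\frac\pi4(1-\epsilon+\epsilon\sqrt M)^2$\\ \hline
\end{tabular}
\end{table}

For costs of infinite mean, the growth rate in $n$ changes. With tail index $\alpha<1$, completing $n$ runs costs order $n^{1/\alpha}$.

\begin{corollary}\label{cor:tail}
Let $p>0$ and $S(u)=\Theta(u^{-\alpha})$ as $u\to\infty$, where $0<\alpha<1$. For $n\ge2$, set
\[
\varphi_n=\begin{cases}n,&\alpha>1/2,\\ n\ln^2n,&\alpha=1/2,\\ n^{1/(2\alpha)},&\alpha<1/2.\end{cases}
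\]
Under the sampler of Theorem~\ref{thm:upper}, $G_n/\varphi_n$ is bounded in probability. If $\alpha\ne1/2$ or $q>0$, no exact sampler has $G_n/\varphi_n\to0$ in probability.
\end{corollary}
\begin{IEEEproof}
We have $\mu(t)=\Theta(t^{1-\alpha})$, and $h(t)$ has order $1$, $\ln^2t$, and $t^{1-2\alpha}$ in the three cases. At $t=A\varphi_n$, the ratio $B_n(t)/t$ therefore tends to zero as $A\to\infty$, uniformly in $n$. The first claim follows from \eqref{eq:upper} and $\Pp(G_n>t)\le\E[G_n\wedge t]/t$.

For the second, use $G_n\ge uR(u)$. If $\alpha>1/2$, apply \eqref{eq:many} at a fixed $u$. If $\alpha<1/2$, apply \eqref{eq:one} at $u=\varphi_n$. If $\alpha=1/2$, apply Lemma~\ref{lem:half} with $t$ a small constant multiple of $\varphi_n$.
\end{IEEEproof}

\section{Conclusion}
We studied action cancellation when the cost of a sample depends on its value in an unknown way. A single sample cannot be made cheaper without bias, but a batch can. One sampler supplies $n$ exact samples at cost $O(n(\E\sqrt C)^2+\sqrt n\,\E C)$, and advance knowledge of the costs does not improve this order when $q>0$. Any sequential test can use these samples with its guarantees intact.

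Three limitations remain. The constant $K$ is large, and we have optimized neither it nor the dependence on $P$. When $q=0$, our bounds differ by a factor $\ln(4n)$. Finally, the converse concerns procedures that deliver exact samples. A test built for one known set of hypotheses may do better by working with the censored runs directly.

\appendices
\section{Miscellaneous Proofs}

\subsection{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
The definitions of $r$ and $\ell$ give
\begin{equation}\label{eq:ell}
\ell\le k^2\hat P/72,\qquad \ell/k\le\sqrt{r/72}\le\sqrt r/8 .
\end{equation}

Let $s\ge0$, and put $\bar w=\hat P^{-1}\sum_{i:X_i=x}w_i^2$. By \eqref{eq:check} and \eqref{eq:ell}, $\bar w\le1/(2\ell)$. Jensen's inequality with weights $w_i/\hat P$ gives
\begin{align*}
\ln L(s)&=\int_0^s\sum_{i:X_i=x}\frac{w_i}{1+uw_i}\,du\\
&\ge\int_0^s\frac{\hat P\,du}{1+u\bar w}\ge2r\ln\Big(1+\frac s{2\ell}\Big).
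\end{align*}
With $y=s/\ell$, Bernoulli's inequality then gives
\[
\Big(\frac{L(s)}{g(s)}\Big)^{1/3}\ge\Big(1+\frac{y^2}{4(1+y)}\Big)^{r/3}\ge1+\frac{ry^2}{12(1+y)} .
\]
By \eqref{eq:ell}, $1+s/k\le1+y\sqrt r/8$. If $y\le1$, put $\zeta=y\sqrt r$ to obtain
\[
\rho(s)^{1/3}\le\frac{1+\zeta/8}{1+\zeta^2/24}\le\frac54 .
\]
If $y\ge1$, then $r\ge9$ gives
\[
\rho(s)^{1/3}\le\frac{1+y\sqrt r/8}{1+ry/24}\le1 .
\]
In both cases $\rho(s)<2$.

Now let $-\ell<s<0$ and $z=|s|/k$. Use $\ln(1-y)\le-y-y^2/2$ with \eqref{eq:ell}, and $\ln(1+y)\ge y-y^2/2$ with \eqref{eq:check}:
\begin{align*}
\ln g(s)&\le-\hat P|s|-\frac{\hat Ps^2}{2\ell}\le-\hat P|s|-36z^2,\\
\ln L(s)&\ge-|s|+|s|\sum_{i:X_i\ne x}w_i-18z^2 .
\end{align*}
Since $\sum_iw_i\ge1-6/k$, subtraction gives $\ln(g/L)\le6z-18z^2$. Hence $\ln\rho(s)\le9z-18z^2\le9/8<\ln4$. Finally, $\rho(s)=0$ for $s\le-\ell$.

\subsection{Proof of Lemma~\ref{lem:yield}}\label{app:yield}
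Since $k\ge32$, there is a $t'$ with $\psi(t')=5/k$. The sum $W=\sum_{i\le k}\sqrt{1\wedge(C_i/t')}$ over the pilot has mean $5$ and variance at most $5$. By Chebyshev's inequality, $W\ge1$ with probability at least $1/2$. In that case $\tau\ge t'$, so a fresh cost $C$ satisfies
\[
\E[w(C)\mid\tau]\le\frac1{k^2}+\frac{\psi(\tau)}k\le\frac6{k^2}.
\]

Fix such a pilot. Under the Poisson law $Q$ of intensity $\nu/w$, the sums $\hat P$ and $\sum_iw_i$ have means $P(x)$ and $1$. Their variances, and the mean of $\sum_iw_i^2$, are at most $\int w\,d\nu\le6/k^2$. By the Chebyshev and Markov inequalities, each of the events
\[
\hat P\ge P(x)-\frac6k,\qquad\sum_iw_i\ge1-\frac6k,\qquad\sum_iw_i^2\le\frac{36}{k^2}
\]
fails with $Q$-probability at most $1/6$. All three hold with $Q$-probability at least $1/2$.

For such a pool, $k\hat P\ge26$, so $r\ge9$ and \eqref{eq:check} holds. Moreover $\hat P\ge P(x)/2$ and $r\ge k^2\hat P^2/144$, so $\ell\ge k^2P(x)/288$. For $0\le s\le k/12$,
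\begin{align*}
\ln g(s)-sP(x)&\ge s\big(\hat P-P(x)\big)-\frac{\hat P^2s^2}{2r}\\
&\ge-\frac{6s}k-\frac{72s^2}{k^2}\ge-1 .
\end{align*}
On this range $Y\ge\ell$. Integrate \eqref{eq:key} over these pools and these values of $s$, and average over the pilot. The resulting probability is at least
\[
\frac12\cdot\frac12\cdot\frac{k}{12}\cdot\frac{e^{-1}}{4k}=\frac1{192e}>\frac1{600}.
\]

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
We may assume $\mu(t)<\infty$. By subadditivity, we may truncate each step, or each run, separately. Since $\E|D|=k$, Steps 1 and 3 each contribute at most $k\mu(t)$.

For Step 2, note that $1/w(u)\le k+k\sqrt{\tau/u}$ and $\int_0^tS(u)u^{-1/2}du=2\sqrt{h(t)}$. By \eqref{eq:deadline}, the expected sum of the truncated run costs, given the pilot, is
\[
\int_0^t\frac{S(u)}{w(u)}\,du\le k\mu(t)+2k\sqrt{\tau h(t)} .
\]
Let $\tau_t=(\sum_{i\le k}\sqrt{C_i\wedge t})^2$, computed from the pilot. If $\tau\le t$, then $\tau=\tau_t$. If $\tau>t$, then $t\le\tau_t$, and we bound the truncated cost of the step by $t$. In either case its conditional mean is at most
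\[
k\mu(t)+2k\sqrt{\tau_th(t)}+\tau_t .
\]
Finally, $\E\sqrt{\tau_t}=k\sqrt{h(t)}$ and $\E\tau_t\le k\mu(t)+k^2h(t)$. The three steps total at most $4k\mu(t)+3k^2h(t)\le4B_{k^2}(t)$.

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
Write $S=S(u)$ and $R=R(u)$. Choose $x$ with $\Pp(X=x,\,C>u)\le S/2$. Form $\nu'$ by relabeling each sample of cost above $u$ as $x$, independently with probability $1/2$. Then $P'(x)-P(x)\ge S/4$.

Given the execution under $\nu$, the two executions agree through the $n$th output with probability at least $2^{-R}$. In particular, $\TV(P^n,P'^n)\le\Pp(R\ge1)$, and \eqref{eq:tensor} gives \eqref{eq:one}.

Put $y=nS^2$. If $1\le y\le128$, then \eqref{eq:many} follows from \eqref{eq:one}. Let $y>128$, and let $E$ be the event that the frequency of $x$ among the first $n$ outputs is at most $P(x)+S/8$. Hoeffding's inequality bounds both $P^n(E^c)$ and $P'^n(E)$ by $e^{-y/32}$. The coupling gives
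\begin{align*}
\Pp(R\le y/64)&\le P^n(E^c)+2^{y/64}P'^n(E)\\
&\le2e^{-y/64}<1/2,
\end{align*}
which proves \eqref{eq:many}.

\subsection{Proof of Lemma~\ref{lem:half}}\label{app:half}
\emph{The factor $q$.} Assume $q>0$, and let $b(u)=\frac12\sqrt{1\wedge(u/t)}$. Choose $x$ with $\E[b(C)\ind{X=x}]\le\E b(C)/2$. Form $\nu'$ by relabeling each sample as $x$ with probability $b(C)$. Then
\[
P'(x)-P(x)\ge\psi(t)/4\ge1/(4\sqrt n),
\]
so $\TV(P^n,P'^n)\ge c_1$ by \eqref{eq:tensor}.

Let $P_u$ and $P'_u$ be the sample laws given $C=u$. Since $P_u'\ge P_u/2$, bounding the divergence by the chi-square divergence gives
\[
\mathcal D_{KL}(P_u\|P_u')\le\frac{2b(u)^2}{P_u(x)}\le\frac{u}{2qt}.
\]
Halt the sampler at its $n$th output, or just before a purchase that would take its total above $t$, whichever comes first. It has then paid at most $G_n\wedge t$. Its record consists of the cost sequence, its private randomness, and the samples bought. The first two have the same law under $\nu$ and $\nu'$. By the chain rule, the divergence between the two laws of the record is at most $F(t)/(2qt)$.

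The record determines the $n$ outputs unless $G_n>t$, which has probability at most $F(t)/t$ under $\nu$. Pinsker's inequality now gives
\[
c_1\le\sqrt{\frac{F(t)}{4qt}}+\frac{F(t)}t .
\]
One of the two terms is at least $c_1/2$, so $F(t)\ge c_1^2qt$.

\emph{The logarithmic factor.} Let $I=\{u\in(0,t]:nS(u)^2\ge1\}$ and $f(u)=nS(u)^2/128$. Put
\[
v=\int_If(u)\,du,\qquad V=\int_If(u)\ind{R(u)\ge f(u)}\,du .
\]
Then $V\le G_n\wedge v$, and $\E V\ge c_1v$ by \eqref{eq:many}. If $v>0$, concavity gives $V\wedge t\ge V(v\wedge t)/v$. Hence $F(t)\ge c_1(v\wedge t)$, which is also true when $v=0$.

Outside $I$ we have $nS^2\le1\wedge\sqrt nS$, so \eqref{eq:tailint} gives $F(t)\ge c_1\int_{(0,t]\setminus I}nS^2$. Averaging the two bounds,
\begin{equation}\label{eq:square}
F(t)\ge\frac{c_1}{256}\Big(t\wedge\int_0^tnS(u)^2du\Big).
\end{equation}

Split $\sqrt{h(t)}=\int_0^tS(u)/(2\sqrt u)\,du$ at $u=t/(4n)$. Use $S\le1$ on the first part and the Cauchy--Schwarz inequality on the second:
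\[
\sqrt{\frac tn}\le\sqrt{h(t)}\le\frac12\sqrt{\frac tn}+\frac12\Big(\ln(4n)\int_0^tS(u)^2du\Big)^{1/2}.
\]
Thus $\int_0^tnS^2\ge t/\ln(4n)$, and \eqref{eq:square} completes the proof.

\subsection{Proof of Proposition~\ref{prop:none}}\label{app:none}
For i), take $n=1$, fix $x$, and relabel every sample of cost above $u$ as some $x'\ne x$. The two executions agree on $\{R(u)=0\}$. Exactness under $\nu'$ gives
\[
\Pp(R(u)=0,\ \text{output}=x)\le\Pp(X=x,\ C\le u).
\]
Summing over $x$ gives $\Pp(R(u)\ge1)\ge S(u)$, and i) follows.

For ii), let $P(x)=0$. Relabel each sample of cost above $u$ as $x$ with probability $\epsilon$. Under $\nu$, almost surely no output equals $x$. An output $x$ among the first $n$ under $\nu'$ therefore requires the executions to separate, so
\[
1-(1-\epsilon S(u))^n\le\epsilon\,\E R(u).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E R(u)\ge nS(u)$. Integrating over $u$ proves ii).

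\end{document}
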